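\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ub}{\mathbf u}
\newcommand{\R}{\mathbb R}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Short Proofs of Objective Decomposition and Constraint Free Stability
for CAV Platooning Control under Linear Vehicle Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives short, self-contained proofs of the two main results behind the
fully distributed platooning control of Shen, Kammara and Du, a model predictive
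control scheme for double integrator vehicles with diagonal weight matrices. The
first result splits the central quadratic objective into locally coupled,
strongly convex functions. We replace its recursive construction by one
telescoping sum and one $2\times2$ determinant. The second result is the Schur
stability of the constraint free closed loop. It was known for horizons
$p\le3$, by a separate calculation for each horizon, and for longer horizons when
the later state weights are small. We prove it for all horizons at once, by
showing that dynamic programming preserves the sign of one entry of a $2\times2$
matrix. The proof assumes that the weights are nonnegative, that each vehicle has
a nonzero weight at each stage, and that the first stage spacing and control
weights are positive. It needs no smallness condition and retains the known
eigenvalue bounds.
\end{abstract}

\noindent\textit{Keywords}: Vehicle platoon, model predictive control, convex
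decomposition, Riccati recursion, Schur stability

\section{Introduction}

A platoon of connected and autonomous vehicles (CAVs) can keep short gaps at high
speed if its members coordinate their accelerations. Platoon centered control
achieves this by minimizing a single objective function for the whole platoon at
every sampling instant. Two mathematical questions arise. Can the objective be
divided among the vehicles so that each deals only with its neighbors? And does
the repeated minimization drive the spacing errors to zero?

Gong, Shen and Du \cite{GSD16} introduced a model predictive control (MPC) scheme
of this type and studied its stability for the horizon $p=1$. Shen, Kammara and
Du \cite{SKD22} formulated a $p$-horizon model with diagonal weights and
addressed both questions. Their paper has two main results, neither of which is
labeled as the main theorem, so we prove both. (We follow the numbering of its
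arXiv version.)

The first result, \cite[Proposition 4.1]{SKD22}, writes the Hessian of the
objective as a sum of locally supported positive definite (PD) matrices. Its
proof passes a small multiple of the identity from vehicle to vehicle, each
multiple being limited by the least eigenvalue of the matrix just constructed. A
different construction handles the positive semidefinite (PSD) case. Another
route is the theory of chordal decomposition \cite{AHMR88,GT84}, which rests on
a Cholesky factorization without fill-in; see \cite[Appendix B]{ZFP21} for a
short account. That route covers more general matrices, but it is also
recursive.

The second result is the Schur stability of the closed loop when the constraints
are ignored. For $p=1$, \cite[Proposition 5.1]{SKD22} refers to the argument in
\cite{GSD16}. For $p=2$, \cite[Lemma 5.1]{SKD22} inverts the Hessian symbolically
and recognizes the outcome as a one-step controller with modified weights. The
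case $p=3$ rests on a longer calculation that is not printed there. For longer
horizons, \cite[Proposition 5.2]{SKD22} obtains stability by continuity when the
state weights of the stages $3,\ldots,p$ are small, and the authors expect this
restriction to be unnecessary. We know of no earlier proof of that expectation.
General stability criteria based on Riccati equations, such as
\cite{BGPK85,SC23}, impose a monotonicity condition, which is not assumed of the
stage dependent weights here. The decomposition and the linear stability are also
the starting points of the nonlinear theory in \cite{SKD22b}.

This paper makes two contributions.
\begin{itemize}
\item[(1)] We prove the decomposition by a closed formula that covers the PSD and
PD cases together (Theorem~\ref{thm:decomposition}). No induction or matrix
factorization is involved. The formula also bounds the convexity moduli from
below, with the best possible order of dependence on the platoon size.

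\item[(2)] We prove constraint free stability by one argument for all horizons
(Theorem~\ref{thm:stability}), under the weight assumption {\bf A.2} below and
with positive first stage spacing and control weights. The horizon dependent
calculations are replaced by the single identity (\ref{eqn:key}). The theorem
contains all four stability statements of \cite{SKD22} and confirms the
expectation stated there. When all control weights are positive, the same
argument gives a necessary and sufficient condition for stability
(Corollary~\ref{coro:iff}).
\end{itemize}

The tools are classical. Shifting quadratic terms between summands is the method
of Griewank and Toint \cite{GT84} and is also used in \cite{SKD22}. Adding a
telescoping sum is the discrete form of Legendre's treatment of the second
variation \cite{GF63}. Backward minimization of a quadratic cost is the Riccati
recursion \cite{AM90}. The comparison with a one-step controller is taken from
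the case $p=2$ in \cite{SKD22}. What we add is the explicit choice of the shifts,
and the use of an invariant cone of $2\times2$ matrices in the stability
analysis. None of the cited results is used in the proofs.

Sections~\ref{sect:dynamics} and \ref{sect:MPC} recall the model.
Section~\ref{sect:decomposition} proves the decomposition,
Section~\ref{sect:stability} proves stability, and
Section~\ref{sect:conclusion} concludes.

\section{Vehicle Dynamics and Communication Networks} \label{sect:dynamics}

The model is that of \cite{SKD22}. An uncontrolled leader, with index $0$, is
followed by the CAVs $1,\ldots,n$. With sampling time $\tau>0$, the position
$x_i$, speed $v_i$ and acceleration $u_i$ of vehicle $i$ obey
\[
 x_i(k+1)=x_i(k)+\tau v_i(k)+\frac{\tau^2}{2}u_i(k),\qquad
 v_i(k+1)=v_i(k)+\tau u_i(k).
\]
For a desired spacing $\Delta$ and $i=1,\ldots,n$, put
$z_i:=x_{i-1}-x_i-\Delta$, $z_i':=v_{i-1}-v_i$ and $w_i:=u_{i-1}-u_i$. Then
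\begin{equation}\label{eqn:error_dynamics}
 z_i(k+1)=z_i(k)+\tau z_i'(k)+\frac{\tau^2}{2}w_i(k),\qquad
 z_i'(k+1)=z_i'(k)+\tau w_i(k).
\end{equation}

\noindent{\bf Constraints.} The model includes bounds on accelerations, speeds
and safety distances. We do not need their form: the decomposition concerns the
objective alone, and the stability analysis, here as in \cite{SKD22}, concerns
the constraint free problem.

\medskip
\noindent{\bf Communication network.} The following assumption determines which
couplings count as local.
\begin{itemize}
\item[\bf A.1] Vehicles $i$ and $i+1$ can exchange information, for
$i=1,\ldots,n-1$.
\end{itemize}

\section{Model Predictive Control Formulation} \label{sect:MPC}

Fix a horizon $p\ge1$ and a time $k$. The leader's acceleration is predicted to
remain at $u_0(k)$. Let $\wt w_1:=w_1-u_0=-u_1$, and let $\wt w_i:=w_i$ for
$i\ge2$. With diagonal weight matrices, the MPC objective of \cite{SKD22} is
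$J=\sum_{i=1}^nF_i$, where
\begin{equation}\label{eqn:F_i}
 F_i:=\frac12\sum_{s=1}^p\Big(\alpha_i^s\,z_i(k+s)^2+\beta_i^s\,z_i'(k+s)^2
      +\tau^2\zeta_i^s\,\wt w_i(k+s-1)^2\Big).
\end{equation}
Here $\alpha_i^s$, $\beta_i^s$ and $\zeta_i^s$ are the spacing, speed and control
weights, and a superscript on a weight is always a stage index. We assume:
\begin{itemize}
\item[\bf A.2] For every $i$ and $s$, the numbers
$\alpha_i^s,\beta_i^s,\zeta_i^s$ are nonnegative and not all zero.
\end{itemize}
This covers the standing assumption of \cite{SKD22}, in which every $\zeta_i^s$
is positive. It also covers the stability statements there that allow
$\zeta_i^s=0$ for some $s\ge2$.

Write $\ub_i:=(u_i(k),\ldots,u_i(k+p-1))\in\R^p$ for $i=1,\ldots,n$, and
$\ub:=(\ub_1,\ldots,\ub_n)$. We use the convention $\ub_0:=0$, so that
$\ub_{i-1}-\ub_i$ lists the values of $\wt w_i$ for every $i$. By
(\ref{eqn:error_dynamics}), up to a term independent of $\ub$,
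\begin{equation}\label{eqn:F_i_quadratic}
 F_i=\frac12(\ub_{i-1}-\ub_i)^TU_i(\ub_{i-1}-\ub_i)+g_i^T(\ub_{i-1}-\ub_i).
\end{equation}
The symmetric matrix $U_i\succeq\tau^2\diag(\zeta_i^1,\ldots,\zeta_i^p)$ depends
only on $\tau$ and the weights of vehicle $i$. The vector $g_i$ is linear in
$(z_i(k),z_i'(k))$ for $i\ge2$, and in $(z_1(k),z_1'(k),u_0(k))$ for $i=1$.

Each $U_i$ is PD under {\bf A.2}. Indeed, take $z_i(k)=z_i'(k)=u_0(k)=0$, and let
$h=\wt w_i(k+s-1)$ be the first nonzero input. Then the $s$th summand in
(\ref{eqn:F_i}) is $\tau^2h^2(\tau^2\alpha_i^s/4+\beta_i^s+\zeta_i^s)>0$.

\section{Decomposition of the Quadratic Objective Function}
\label{sect:decomposition}

Let $n\ge2$. For arbitrary symmetric $p\times p$ matrices $U_1,\ldots,U_n$,
define the symmetric matrix $W$ by
\begin{equation}\label{eqn:W}
 \ub^TW\ub=\sum_{i=1}^n(\ub_i-\ub_{i-1})^TU_i(\ub_i-\ub_{i-1}),\qquad \ub_0=0.
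\end{equation}
Thus $W$ is block tridiagonal, with $W_{i,i}=U_i+U_{i+1}$ and
$W_{i,i+1}=-U_{i+1}$ for $i<n$, and $W_{n,n}=U_n$. These are the matrices
considered in \cite[Section 4.2]{SKD22}, except that we do not require the
entries of $U_i$ to be nonnegative. By (\ref{eqn:F_i_quadratic}), the Hessian of
$J$ is of this form.

Let $\wh\ub_1:=(\ub_1,\ub_2)$, $\wh\ub_n:=(\ub_{n-1},\ub_n)$, and
$\wh\ub_s:=(\ub_{s-1},\ub_s,\ub_{s+1})$ for $1<s<n$. A \emph{local
decomposition} of $W$ is a family of symmetric matrices $\wh W^1,\ldots,\wh W^n$
such that
\[
 \ub^TW\ub=\sum_{s=1}^n\wh\ub_s^T\,\wh W^s\,\wh\ub_s\qquad\text{for all }\ub,
\]
and such that, for $1<s<n$, the block of $\wh W^s$ coupling $\ub_{s-1}$ with
$\ub_{s+1}$ is zero. This restates conditions (i)--(iii) of
\cite[Section 4.2]{SKD22} in terms of quadratic forms.

\begin{theorem}\label{thm:decomposition}
Let $n\ge2$, let $W$ be given by (\ref{eqn:W}), and suppose that
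$U_i\succeq\mu I$ for all $i$, where $\mu\ge0$. Then $W$ has a local
decomposition with
\[
 \wh W^s\succeq\frac{\mu}{20n^2}\,I,\qquad s=1,\ldots,n.
\]
In particular, every PSD (resp.\ PD) matrix of the form (\ref{eqn:W}) has a local
decomposition into PSD (resp.\ PD) matrices.
\end{theorem}

\begin{proof}
Put $t_i:=(n-i)/(2n^2)$ for $i=0,\ldots,n$, and
\[
 f_i:=(\ub_i-\ub_{i-1})^TU_i(\ub_i-\ub_{i-1})
      +\mu t_{i-1}\|\ub_{i-1}\|^2-\mu t_i\|\ub_i\|^2,\qquad i=1,\ldots,n.
\]
The added terms telescope. Since $\ub_0=0$ and $t_n=0$, we have
$\sum_if_i=\ub^TW\ub$. The matrix
\[
 T_i:=\begin{bmatrix}1+t_{i-1}&-1\\-1&1-t_i\end{bmatrix}
 \quad\text{has}\quad
 \det T_i=\frac1{2n^2}-t_{i-1}t_i\ge\frac1{4n^2},\qquad
 \tr T_i=2+\frac1{2n^2}\le\frac52 .
\]
Its eigenvalues are therefore positive and at least
$\det T_i/\tr T_i\ge1/(10n^2)$. Using $U_i\succeq\mu I$, and then this bound in
each of the $p$ coordinates, we get
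\[
 f_i\ \ge\ \mu\Big((1+t_{i-1})\|\ub_{i-1}\|^2-2\ub_{i-1}^T\ub_i
           +(1-t_i)\|\ub_i\|^2\Big)
 \ \ge\ \frac{\mu}{10n^2}\Big(\|\ub_{i-1}\|^2+\|\ub_i\|^2\Big).
\]
Hence the matrices $\wh W^s$ of the quadratic forms
\begin{equation}\label{eqn:q_s}
 q_1:=f_1+\tfrac12f_2,\qquad q_s:=\tfrac12(f_s+f_{s+1})\quad(1<s<n),\qquad
 q_n:=\tfrac12f_n
\end{equation}
form a local decomposition with the stated bound.

Finally, the differences $\ub_i-\ub_{i-1}$ can be chosen independently. So if $W$
is PSD (resp.\ PD), then so is each $U_i$, and we take
$\mu=\min_i\lambda_{\min}(U_i)$.
\end{proof}

Apply the theorem to the PD matrices $U_i$ in (\ref{eqn:F_i_quadratic}), and set
$g_{n+1}:=0$. Up to a constant,
\[
 J=\sum_{s=1}^nJ_s(\wh\ub_s),\qquad
 J_s(\wh\ub_s):=\frac12\,q_s(\wh\ub_s)+(g_{s+1}-g_s)^T\ub_s .
\]
Each $J_s$ is strongly convex and, by {\bf A.1}, involves only vehicle $s$ and
vehicles that communicate with it. This is the form required by the operator
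splitting algorithms of \cite[Section 4.3]{SKD22}. If all control weights are
positive, one may take $\mu=\tau^2\min_{i,s}\zeta_i^s$, so that no eigenvalue has
to be computed.

\begin{remark}
The order $\mu/n^2$ cannot be improved. Take $U_i=\mu I$ and $\ub_i=i\,e$ for a
unit vector $e$, and suppose that a local decomposition satisfies
$\wh W^s\succeq mI$ for all $s$, with $m\ge0$. Each $\ub_i$ occurs in at least
two of the $\wh\ub_s$. Hence $\mu n=\ub^TW\ub\ge2m\sum_ii^2\ge2mn^3/3$, which
gives $m\le3\mu/(2n^2)$.
\end{remark}

\section{Stability Analysis of the Closed Loop Dynamics} \label{sect:stability}

We now minimize $J$ without constraints and apply the first input. The
differences $\ub_{i-1}-\ub_i$ are independent variables, so each $F_i$ is
minimized separately. Since $U_i$ is PD, the minimizer is unique and linear in
$g_i$. The closed loop thus has the form
\[
 \begin{bmatrix}z(k+1)\\z'(k+1)\end{bmatrix}
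 =A_{\rm c}\begin{bmatrix}z(k)\\z'(k)\end{bmatrix}+u_0(k)\,b_{\rm c}
\]
for a constant matrix $A_{\rm c}$ and a constant vector $b_{\rm c}$. After a
permutation of the coordinates, $A_{\rm c}$ is block diagonal, with one
$2\times2$ block for each pair $(z_i,z_i')$. It is \emph{Schur stable} if all its
eigenvalues have modulus less than one.

To find the $i$th block, set $u_0(k)=0$ and rescale by
$\xi_s:=(z_i(k+s)/\tau,\ z_i'(k+s))^T$ and $\omega_s:=\tau w_i(k+s-1)$. Then
(\ref{eqn:error_dynamics}) and (\ref{eqn:F_i}) read
\begin{equation}\label{eqn:scaled}
 \xi_s=A\xi_{s-1}+B\omega_s,\qquad
 2F_i=\sum_{s=1}^p\big(\zeta_i^s\,\omega_s^2+\xi_s^TD_s\xi_s\big),
\end{equation}
where
\[
 A:=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad
 B:=\begin{bmatrix}1/2\\1\end{bmatrix},\qquad
 D_s:=\begin{bmatrix}\tau^2\alpha_i^s&0\\0&\beta_i^s\end{bmatrix}.
\]
Let $\Kcal$ be the cone of symmetric PSD $2\times2$ matrices whose off-diagonal
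entry is nonnegative. It contains every $D_s$ and is closed under addition. The
next lemma shows that it is also preserved by one minimization step.

\begin{lemma}\label{lem:cone}
Let $P=\begin{bmatrix}a&c\\c&b\end{bmatrix}\in\Kcal$ and $\zeta\ge0$, and suppose
that $d:=\zeta+a/4+b+c>0$. For each $\xi\in\R^2$, the function
$\phi(\omega):=\zeta\omega^2+(A\xi+B\omega)^TP(A\xi+B\omega)$ has the unique
minimizer $\omega=-\kappa\xi$, where $\kappa=[\kappa_1\ \ \kappa_2]$ and
\begin{equation}\label{eqn:gains}
 \kappa_1:=\frac{a/2+c}{d},\qquad \kappa_2:=\frac{a/2+b+3c/2}{d}.
\end{equation}
The minimum equals $\xi^TR\xi$ for a matrix $R=R(P,\zeta)\in\Kcal$.
\end{lemma}

\begin{proof}
We have $d=\zeta+B^TPB$ and $d\kappa=B^TPA$. Completing the square gives
\[
 \phi(\omega)=d(\omega+\kappa\xi)^2+\xi^TR\xi,\qquad R:=A^TPA-d\,\kappa^T\kappa .
\]
Since $\phi\ge0$, the matrix $R$ is PSD. Since $(A^TPA)_{1,2}=a+c$,
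\begin{equation}\label{eqn:key}
 \begin{aligned}
 d\,R_{1,2}
 &=\Big(\zeta+\frac a4+b+c\Big)(a+c)
   -\Big(\frac a2+c\Big)\Big(\frac a2+b+\frac{3c}2\Big)\\
 &=\zeta(a+c)+\frac{ab-c^2}{2}\ \ge\ 0 .
 \end{aligned}
\end{equation}
Hence $R\in\Kcal$.
\end{proof}

The same sign condition locates the eigenvalues of the resulting feedback.

\begin{lemma}\label{lem:eigenvalues}
In Lemma~\ref{lem:cone}, suppose that $a>0$ and $\zeta>0$, and let $\lambda$ be
an eigenvalue of $A-B\kappa$. If $\lambda$ is non-real, then
$|\lambda|^2=\zeta/d<1$. If $\lambda$ is real, then
$-1<1-\kappa_2<\lambda<1-\kappa_1/2<1$.
\end{lemma}

\begin{proof}
By (\ref{eqn:gains}), we have $\kappa_1>0$, $\kappa_2-\kappa_1/2=1-\zeta/d>0$,
and $2-\kappa_2=(2\zeta+b+c/2)/d>0$. The matrix
\begin{equation}\label{eqn:M}
 M:=A-B\kappa
   =\begin{bmatrix}1-\kappa_1/2&1-\kappa_2/2\\-\kappa_1&1-\kappa_2\end{bmatrix}
\end{equation}
has determinant $1-\kappa_2+\kappa_1/2=\zeta/d$, which settles the non-real case.
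A real eigenvalue satisfies
$(\lambda-M_{1,1})(\lambda-M_{2,2})=M_{1,2}M_{2,1}<0$. It therefore lies strictly
between the diagonal entries, and these satisfy $-1<M_{2,2}<M_{1,1}<1$.
\end{proof}

\begin{theorem}\label{thm:stability}
Let $\tau>0$ and $p\ge1$. Assume {\bf A.2}, and let $\alpha_i^1>0$ and
$\zeta_i^1>0$ for every $i$. Then the constraint free closed loop matrix
$A_{\rm c}$ is Schur stable.

Moreover, there are $\ol\alpha_i\ge\alpha_i^1$ and $\ol\beta_i\ge\beta_i^1$, with
equality when $p=1$, such that $A_{\rm c}$ equals the closed loop matrix for
horizon one and weights $(\ol\alpha_i,\ol\beta_i,\zeta_i^1)$. With
$d_i:=\tau^2\ol\alpha_i/4+\ol\beta_i+\zeta_i^1$, each eigenvalue $\lambda$ of the
$i$th block satisfies:
\begin{itemize}
\item[(1)] $|\lambda|^2=\zeta_i^1/d_i$ if $\lambda$ is non-real;
\item[(2)] $1-(\tau^2\ol\alpha_i/2+\ol\beta_i)/d_i<\lambda
            <1-\tau^2\ol\alpha_i/(4d_i)$ if $\lambda$ is real.
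\end{itemize}
\end{theorem}

\begin{proof}
Fix $i$, and minimize (\ref{eqn:scaled}) over $\omega_p,\ldots,\omega_2$ in this
order. By Lemma~\ref{lem:cone}, what remains is
$\zeta_i^1\omega_1^2+\xi_1^TP_1\xi_1$, where the matrices
\[
 P_p:=D_p,\qquad P_{s-1}:=D_{s-1}+R(P_s,\zeta_i^s)\quad(s=p,\ldots,2)
\]
all lie in $\Kcal$. The lemma applies at each step because $P_s\succeq D_s$, so
that $d\ge\zeta_i^s+\tau^2\alpha_i^s/4+\beta_i^s>0$.

Now let $a,b,c,d,\kappa$ refer to $P=P_1$ and $\zeta=\zeta_i^1$. The optimal
first input is $\omega_1=-\kappa\xi_0$, so the $i$th block of $A_{\rm c}$ is
$A-B\kappa$ in the rescaled coordinates. Since $a\ge\tau^2\alpha_i^1>0$, it is
Schur stable by Lemma~\ref{lem:eigenvalues}.

For the remaining claims, put $\ol\alpha_i:=(a+2c)/\tau^2\ge\alpha_i^1$ and
$\ol\beta_i:=b+c/2\ge\beta_i^1$. Equality holds when $p=1$, since then $P_1=D_1$.
We have
\[
 d=d_i,\qquad \kappa_1=\frac{\tau^2\ol\alpha_i}{2d_i},\qquad
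 \kappa_2=\frac{\tau^2\ol\alpha_i/2+\ol\beta_i}{d_i}.
\]
These are also the values given by (\ref{eqn:gains}) for
$P=\diag(\tau^2\ol\alpha_i,\ol\beta_i)$, that is, for horizon one. Statements (1)
and (2) are then those of Lemma~\ref{lem:eigenvalues}.
\end{proof}

\begin{remark}
For $p=1$, Theorem~\ref{thm:stability} gives \cite[Proposition 5.1]{SKD22},
including its eigenvalue bounds. For $p=2$ and $p=3$, it gives
\cite[Lemma 5.1]{SKD22} and the assertion following that lemma. For $p\ge3$, it
gives \cite[Proposition 5.2]{SKD22} with no upper bound on the later weights. The
hypothesis $\beta_i^1>0$, made in all four statements, is not needed.
\end{remark}

\begin{remark}
The sign condition cannot be dropped from Lemma~\ref{lem:eigenvalues}. For
$(a,b,c)=(1,2,-1)$ and $\zeta=1$, the matrix $P$ is PD, but
$\det(I-M)=\kappa_1=-2/9$. Hence $M$ has an eigenvalue greater than one.
\end{remark}

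Under the standing assumption of \cite{SKD22}, the proof identifies exactly which
weights are stabilizing.

\begin{corollary}\label{coro:iff}
Let $\tau>0$ and $p\ge1$, and let $\alpha_i^s,\beta_i^s\ge0$ and $\zeta_i^s>0$
for all $i$ and $s$. Then the constraint free closed loop matrix $A_{\rm c}$ is
Schur stable if and only if $\sum_{s=1}^p\alpha_i^s>0$ for every $i$.
\end{corollary}

\begin{proof}
Fix $i$. The construction of $P_1$ above uses only {\bf A.2}, and we keep its
notation. If $a>0$, the $i$th block is Schur stable by
Lemma~\ref{lem:eigenvalues}. If $a=0$, then $c=0$ because $P_1$ is PSD. In that
case $\kappa_1=0$, and (\ref{eqn:M}) has the eigenvalue $1$.

It remains to decide when $a=0$. By construction, $a$ is the minimum over
$\omega_2,\ldots,\omega_p$ of
\[
 \sum_{s=1}^p\xi_s^TD_s\xi_s+\sum_{s=2}^p\zeta_i^s\,\omega_s^2,
 \qquad\text{where }\xi_1=(1,0)^T .
\]
This expression can vanish only if all these inputs are zero. Then
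$\xi_s=(1,0)^T$ for every $s$, and its value is $\tau^2\sum_s\alpha_i^s$. Hence
$a=0$ if and only if $\sum_s\alpha_i^s=0$.
\end{proof}

\section{Conclusion} \label{sect:conclusion}

For linear vehicle dynamics and diagonal weights, each of the two main results of
\cite{SKD22} reduces to a calculation with a $2\times2$ matrix, whatever the
platoon size and the horizon. A telescoping sum gives the local decomposition of
the objective. The identity (\ref{eqn:key}) gives Schur stability for every
horizon, under {\bf A.2} and with positive first stage spacing and control
weights. As in \cite{SKD22}, the stability result concerns the constraint free
closed loop. Stability in the presence of active constraints is not addressed
here.

\end{document}
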